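# Exact Utility Fairness with Unknown Utilities: Minimax Regret for Every Audit Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility fairness requires a personalized price to be a Lipschitz function of the customer's baseline utility. A seller who is still learning demand does not know that utility. We show that, with two or more features, satisfying the constraint in all $T$ periods forces linear regret. We then determine how much exact fairness is attainable. Call a seller fair over windows of length $k$ if the record of any $k$ consecutive transactions is statistically indistinguishable from that of a seller who knows the demand model and never violates the constraint. For generalized linear demand and every $1\le k\le T$, we prove that the minimax regret is
$$\min\{\sqrt{kT},\,T^{2/3}\}+k$$
up to logarithmic factors. For linear demand, regret $O(\sqrt T)$ is compatible with giving any two customers of equal true utility *identical* price distributions in every period. Our algorithms convert estimation error, which depends on a customer's features, into noise that does not.

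**Key words:** contextual pricing, demand learning, individual fairness, auditing, minimax regret

## 1. Introduction

Firms that personalize prices are increasingly asked to show that their prices respond only to legitimate differences between customers. Chen, Simchi-Levi and Wang (2023) formalized this requirement as *utility fairness*. A customer with features $x\in\mathbb R^d$ has baseline utility $x^\top\theta_0$, and the gap between two customers' prices may be at most $\delta$ times the gap between their utilities. The constraint is therefore written in terms of the parameter that the firm is trying to learn.

With one feature, the firm can protect itself by slightly underestimating $|\theta_0|$. With two features, no such margin is enough. A fair policy is constant on the hyperplanes orthogonal to $\theta_0$, whereas a policy built on an estimate is constant on slightly different hyperplanes. Estimation error makes the price depend on features that are irrelevant to utility.

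We ask what a learning firm can still guarantee exactly, and at what cost. Consider an auditor who knows $\theta_0$, knows the firm's algorithm, and examines $k$ consecutive transactions. We require that no test distinguish this record from that of a perfectly fair seller. The case $k=1$ concerns the price distribution faced by one customer. The case $k=T$ covers everything observable about the original constraint. Our contributions are as follows.

1. We prove a regret lower bound of order $\min\{\sqrt{kT},T^{2/3}\}+k$ (Sec. 5.1). At $k=T$ it shows that the original constraint forces linear regret when $d\ge2$, contrary to the $\tilde O(T^{2/3})$ guarantee stated by Chen et al. (2023).

2. We give an algorithm that matches the lower bound for every $k$ (Secs. 5.2 and 5.3). The auditor's advantage can be made smaller than any fixed power of $1/T$. The result covers nonlinear links, unknown context distributions and every $\delta>0$. There are three regimes.

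   | Window | Minimax regret, up to logarithms | Source of the cost |
   |---|---|---|
   | $1\le k\le T^{1/3}$ | $\sqrt{kT}$ | randomizing away the error in the length of $\theta_0$ |
   | $T^{1/3}\le k\le T^{2/3}$ | $T^{2/3}$ | keeping a safety margin on that length |
   | $T^{2/3}\le k\le T$ | $k$ | randomizing away the error in the direction of $\theta_0$ |

3. For linear demand we reduce the auditor's advantage to zero, with regret $O(\sqrt{kT})$ (Sec. 5.4). At $k=1$ this gives exact individual fairness in distribution, with respect to a metric the seller never learns exactly, at the usual $\sqrt T$ rate of parametric pricing.

4. We show that noise and estimation error have only a second-order effect on the revenue of the optimal fair policy, even where the constraint binds (Sec. 4). This is what makes randomization cheaper than a safety margin.

## 2. Related Works

**Dynamic pricing.** Regret of order $\sqrt T$ is the standard benchmark for parametric demand learning (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Ban and Keskin (2021) treat personalized prices.

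**Fairness in pricing.** Cohen et al. (2025), Xu et al. (2023) and Liu and Sun (2025) study learning under fairness constraints between customer groups. Xu et al. use randomized prices that are fair in expectation.

The closest work is Chen et al. (2023), whose statements we cite by their arXiv numbers. We take from it the model, the fairness constraint, the shape of the optimal policy and the use of a safety margin. The insight that collinearity of prices and contexts produces the exponent $2/3$ is also theirs. They list fairness constraints under regulatory compliance as a direction for further research.

**Individual fairness and auditing.** Dwork et al. (2012) require the distribution of a decision to be Lipschitz in a given metric. Xue et al. (2026) obtain minimax regret for contextual bandits when that metric is known. Gillen et al. (2018) and Bechavod et al. (2020) learn under an unknown metric from reports of violations, and they allow a slack and some unfair rounds. Our seller receives no such reports. Our definition follows the comparison of real and ideal processes used in cryptography and in outcome indistinguishability (Dwork et al. 2021). Hartline et al. (2024) audit pricing transcripts for collusion.

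**Exact simulation.** Several of our tools are known.

- Bernoulli factories (Keane and O'Brien 1994) were used by Dughmi et al. (2017) to obtain exact incentive compatibility from samples. Our Lemma 3 is a continuous version of their exponential Bernoulli race.
- Gaussian rejection kernels and Gaussian cloning appear in Brennan et al. (2018).
- Bias removal by Taylor expansion on independent subsamples appears in Koltchinskii and Li (2023).
- Uniform dithering is classical (Schuchman 1964).

The additional difficulty here is to apply such tools to nearly collinear data generated by the seller's own prices.

## 3. Models and Assumptions

Contexts $x_1,\dots,x_T$ are i.i.d. from an unknown law $P_{\mathcal X}$ on a known compact set $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|\le1\}$, where $d\ge2$. In period $t$ the seller uses past data and internal randomness to choose a policy $\pi_t:\mathcal X\to[\underline p,\overline p]\subseteq[0,1]$, and charges $p_t=\pi_t(x_t)$. The demand $y_t\in[0,1]$ is drawn from a law that depends only on $(x_t,p_t)$ and has mean
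$$f(x_t^\top\theta_0-\alpha_0p_t).$$
The link $f$ is known. We write
$$\beta=(\theta,\alpha),\qquad z_t=(x_t,-p_t),\qquad u_t=x_t^\top\theta_0,\qquad r_\alpha(u,p)=pf(u-\alpha p).$$

**Assumption 1 (Parameters).** The vector $\beta_0$ lies in a known compact set $\Theta\times A$, where $0\notin\Theta$ and $A\subset(0,\infty)$ is an interval. A compact interval $I$ contains $\{x^\top\theta:x\in\mathcal X,\theta\in\Theta\}$ in its interior.

**Assumption 2 (Revenue).** The link $f$ is infinitely differentiable. For $u\in I$, $\alpha\in A$ and $p\in[\underline p,\overline p]$, we have $f'(u-\alpha p)>0$ and $\partial_p^2r_\alpha(u,p)\le-\sigma_r<0$. The maximizer $p^*_\alpha(u)$ of $r_\alpha(u,\cdot)$ is interior and nondecreasing in $u$.

**Assumption 3 (Contexts).** For a known $\sigma_x>0$, we have $\mathbb E[xx^\top]\succeq\sigma_x\mathrm{Id}$. Moreover, $\mathbb E\,\mathrm{Var}(x^\top v\mid x^\top\theta_0)\ge\sigma_x\|v\|^2$ for every $v\perp\theta_0$.

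The linear, logistic and exponential links are infinitely differentiable. Concavity of revenue follows from the condition $f'>\alpha\overline p|f''|/2$ of Chen et al. (2023), and monotonicity of $p^*_\alpha$ follows if $f$ is log-concave. Assumption 3 holds whenever $P_{\mathcal X}$ has a bounded density. Its second part is used only for $k>T^{1/3}$.

Throughout, $\ell=\ln T$ and $\|w\|_\Lambda^2=w^\top\Lambda w$. Positive constants $c,C$ may change from line to line. They depend on $d$, $\delta$, the quantities in the assumptions and an accuracy exponent $K$, but not on $k$ or $T$.

### 3.1 Fair policies and fair algorithms

**Definition 1 (Chen et al. 2023).** A policy $\pi$ is $\delta$-utility fair ($\delta$-UF) if $|\pi(x)-\pi(x')|\le\delta|(x-x')^\top\theta_0|$ for all $x,x'\in\mathcal X$.

Let $R^*$ be the largest expected one-period revenue of a $\delta$-UF policy. The regret is
$$\mathrm{Reg}=TR^*-\sum_{t=1}^T\mathbb E[p_ty_t].$$

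A *fair reference seller* knows the instance and uses a $\delta$-UF policy in every period. It may randomize and adapt to its earlier transactions. A *window* is a set of $k$ consecutive periods.

**Definition 2 (Window fairness).** An algorithm is $(k,\eta)$-fair if, for every instance and window $W$, the law of its record $(x_t,p_t,y_t)_{t\in W}$ is within total variation distance $\eta$ of the law of the record of some fair reference seller.

Suppose all of an algorithm's policies are $\delta$-UF with probability $1-\eta$, as Chen et al. require. Then it is $(k,\eta)$-fair for every $k$: the reference seller runs the same algorithm and replaces any unfair policy by a constant one.

Our lower bound assumes only Definition 2. Our algorithms satisfy a stronger property, which protects every individual context.

**Definition 3 (Uniform window fairness).** An algorithm is *uniformly* $(k,\eta)$-fair if the following hold for every instance and window $W$.

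1. The policies $(\pi_t)_{t\in W}$ use no transaction from $W$.
2. There are random $\delta$-UF policies $(\pi'_t)_{t\in W}$ such that, for every deterministic $(x_t)_{t\in W}$, the laws of $(\pi_t(x_t))_{t\in W}$ and $(\pi'_t(x_t))_{t\in W}$ are within total variation distance $\eta$.

Integrating over the contexts and demands in $W$ shows that Definition 3 implies Definition 2. When $\eta=0$, it also implies that the prices quoted to any $x$ and $x'$ can be coupled to differ by at most $\delta|(x-x')^\top\theta_0|$ almost surely. This is the Lipschitz condition of Dwork et al. (2012), with price distributions compared in the $\infty$-Wasserstein distance.

Both definitions average over the data collected before the window. Conditionally on those data our policies are only approximately fair, and Corollary 1 below shows that this is unavoidable.

## 4. Optimal fair pricing policies with noisy utilities

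Let $\mathcal F$ be the set of $\delta$-Lipschitz functions from $I$ to $[\underline p,\overline p]$, extended by constants on either side of $I$. By Lipschitz extension, the $\delta$-UF policies are exactly the maps $x\mapsto g(x^\top\theta_0)$ with $g\in\mathcal F$.

### 4.1 Structure of a canonical optimal policy

Fix $\alpha\in A$ and a probability law $Q$ on $I$. The maximizers of $\int r_\alpha(v,g(v))\,dQ(v)$ over $\mathcal F$ form a nonempty compact convex set. Let $g_{\alpha,Q}$ be the unique maximizer closest to $p^*_\alpha$ in $L^2(I,dv)$.

**Lemma 1.** The function $g=g_{\alpha,Q}$ takes values in the range of $p^*_\alpha$. If $v,v'\in I$ and $g(v')-g(v)\neq\delta(v'-v)$, then
$$|\partial_pr_\alpha(v,g(v))|\le C|v-v'|.$$

This is a version of Theorem 1 of Chen et al. (2023). It requires neither a density nor a unique optimum, so it applies to empirical distributions.

### 4.2 Cost of noise and estimation error

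Let $\bar\kappa>0$ be the distance from $\{p^*_\alpha(v):\alpha\in A,v\in I\}$ to $\{\underline p,\overline p\}$.

**Lemma 2.** Fix $\hat\beta\in\Theta\times A$ and put $\epsilon=\|\hat\beta-\beta_0\|$. Let $\hat g=g_{\hat\alpha,Q}$, where $Q$ is the empirical law of $x^\top\hat\theta$ over $N$ i.i.d. contexts. Let $u$ be the utility of a fresh customer. Let $\xi,\zeta$ be centered and independent of $(u,\hat g)$, with $|\zeta|\le\bar\kappa$. Then
$$R^*-\mathbb E\,r_{\alpha_0}\big(u,\hat g(u+\xi)+\zeta\big)\le C\big(\epsilon^2+\mathbb E\xi^2+\mathbb E\zeta^2+N^{-1/2}\big).$$

Where the policy has slope $\delta$, centered noise cancels to first order. Everywhere else, marginal revenue is small by Lemma 1. By contrast, a safety margin of size $\epsilon$ on the slope can cost order $\epsilon$.

## 5. Window-fair pricing with incomplete information

Write
$$\Gamma(k,T)=\min\{\sqrt{kT},T^{2/3}\}+k.$$

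### 5.1 Lower bound

**Theorem 1.** Fix $d\ge2$ and $\delta>0$. There are a constant $c>0$ and a family of instances satisfying Assumptions 1–3, with an affine link and Bernoulli demand, such that the following hold for all large $T$.

(a) For every $1\le k\le T$ and $\eta\ge0$, every $(k,\eta)$-fair algorithm has worst-case regret at least $c\,\Gamma(k,T)-2\eta T$.

(b) Suppose an algorithm meets the requirement of Definition 2 for every pair of periods, adjacent or not, with $\eta\le c/T$. Then its worst-case regret is at least $cT$.

The term $2\eta T$ accounts for revenue that an algorithm can gain by being unfair with probability $\eta$. Part (b) explains why windows consist of consecutive periods: at negligible tolerance, even arbitrary pairs are too much to ask.

The proof treats the audited record as an estimator. The prices of a fair and nearly optimal seller reveal $\theta_0$ with a precision that grows with $k$. A learning seller cannot reveal more than its data contain.

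**Corollary 1.** Let $d\ge2$. If, on every instance, all of an algorithm's policies are $\delta$-UF with probability at least $1-c/4$, then its worst-case regret is at least $cT/2$ for large $T$.

This is part (a) with $k=T$.

**Remark 1.** Our hard instances satisfy the hypotheses of Theorem 4 in the arXiv version of Chen et al. (2023). The two conclusions of that theorem therefore cannot both hold when $d\ge2$. Its proof bounds $|(x-x')^\top(\hat\theta-\theta_0)|$ by a multiple of $|(x-x')^\top\theta_0|$, which fails when $x-x'\perp\theta_0$. The issue does not arise for $d=1$.

### 5.2 Algorithm design

Suppose the seller holds a vector $\vartheta$ with law exactly $\mathcal N(\theta_0,\sigma^2\mathrm{Id})$, and draws an independent $\omega\sim\mathcal N(0,1)$. Then
$$x^\top\vartheta+\sigma\sqrt{1-\|x\|^2}\,\omega\sim\mathcal N(x^\top\theta_0,\sigma^2).\tag{1}$$
The left side can be computed without $\theta_0$, and its law depends on $x$ only through the true utility. Rotating among $k$ independent such vectors extends this to the joint law over any window.

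Asymptotic normality does not give the accuracy we need, so we manufacture the Gaussian. For a set $D$ of $n$ periods, let $\Lambda_D=n^{-1}\sum_{t\in D}z_tz_t^\top$. Let $\phi(\beta)$ denote either $\theta$ or $\theta/\|\theta\|$.

**Proposition 1.** Fix an integer $K\ge1$ and a constant $C_0$. There are $M=\Theta(\ell)$ and a randomized procedure SYNTH, which does not use $\beta_0$, with the following property for large $T$. Take $N\in[\sqrt T,T]$ deterministic vectors $z_t$ with independent demands, and form $M$ disjoint blocks of size $\lfloor N/M\rfloor$. Suppose every block $D$ satisfies
$$N^{-1/3}\|w\|^2+\|\nabla\phi(\beta_0)w\|^2\le C_0\,w^\top\Lambda_Dw\qquad\text{for all }w\in\mathbb R^{d+1}.\tag{2}$$
Then the law of the output is within total variation distance $T^{-K}$ of $\mathcal N(\phi(\beta_0),\ell^6N^{-1}\mathrm{Id})$.

Condition (2) allows a nearly singular design, provided $\phi$ is insensitive to the poorly observed direction. This is the case for $\phi=\theta/\|\theta\|$ under nearly optimal prices. The seller can therefore keep refining the direction of $\theta_0$ cheaply after it stops refining the length.

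We also use the estimator of Filippi et al. (2010), defined arbitrarily if $\Lambda_D$ is singular:
$$\hat\beta(D)\in\arg\min_{\beta\in\Theta\times A}\Big\|\frac1n\sum_{t\in D}z_t\big(y_t-f(z_t^\top\beta)\big)\Big\|_{\Lambda_D^{-1}}.\tag{3}$$

**Algorithm 1 (Window-fair pricing).** The inputs are $T$, $k$ and $K$.

- If $k\le T^{1/3}$, use the *short mode*: $T_0=\lceil\ell^3\sqrt{kT}\rceil$ and $\phi(\beta)=\theta$.
- Otherwise use the *long mode*: $T_0=\lceil T^{2/3}+\ell^9k\rceil$ and $\phi(\beta)=\theta/\|\theta\|$.

Put $N_j=2^jT_0$. Epoch $j\ge0$ consists of the periods in $(2N_j,4N_j]$, and $D_j=(2N_j,3N_j]$ is its first half. Run the following steps until period $T$.

1. In each of the first $4T_0$ periods, post one of the constant prices $\underline p,\overline p$, chosen by a fair coin.
2. Compute $(\hat\theta,\hat\alpha)$ by (3) from the first $2T_0$ periods, called the pilot. Set $s=1$ in the short mode and $s=\|\hat\theta\|-\ell/\sqrt{T_0}$ in the long mode.
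3. At the start of each epoch $j\ge1$, do the following.
   - Set $g_j=g_{\hat\alpha,Q_j}$, where $Q_j$ is the empirical law of $x_t^\top\hat\theta$ over $t\in D_{j-1}$.
   - If $j=1$ or the mode is long, let $\tilde\phi$ be the output of SYNTH on $D_{j-1}$ with accuracy $T^{-K-2}$. Set $\sigma_j^2=k\ell^6/N_{j-1}$. Draw i.i.d. $G_0,\dots,G_{k-1}\sim\mathcal N(0,\sigma_j^2\mathrm{Id})$, with average $\bar G$, and form the *clones* $\vartheta_{j,i}=\tilde\phi+G_i-\bar G$. In all other cases keep the previous clones and set $\sigma_j=\sigma_{j-1}$.
   - Set $\kappa_j=0$ in the short mode and $\kappa_j=\max\{N_j^{-1/6},\ell\sigma_j\}$ in the long mode.
4. In period $t$ of epoch $j\ge1$, draw $\omega_t\sim\mathcal N(0,1)$ and a uniform sign $\zeta_t$. Use the policy
$$\pi_t(x)=g_j\Big(s\big[x^\top\vartheta_{j,\,t\bmod k}+\sigma_j\sqrt{1-\|x\|^2}\,\omega_t\big]\Big)+\kappa_j\zeta_t.$$

For large $T$ we have $s>0$ and $\kappa_j\le\bar\kappa$, so the prices are feasible by Lemma 1. Data from the second half of each epoch are discarded. This prevents any transaction from influencing another in the same window.

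### 5.3 Fairness and regret analysis

**Theorem 2.** Let Assumptions 1–3 hold, and fix $\delta>0$ and an integer $K\ge1$. For all large $T$ and every $1\le k\le T$, Algorithm 1 has the following properties.

1. **(Fairness.)** It is uniformly $(k,T^{-K})$-fair.
2. **(Regret.)** Its regret is at most $C\ell^9\,\Gamma(k,T)$.
3. **(Realized policies.)** With probability at least $1-T^{-K}$, for all $t,x,x'$,
$$|\pi_t(x)-\pi_t(x')|\le\delta|(x-x')^\top\theta_0|+C\ell^4(k/t)^{1/4}.$$

Together, Theorems 1 and 2 show that **the minimax regret is $\tilde\Theta(\Gamma(k,T))$ for every window length $k$**. This holds under either Definition 2 or Definition 3, for every tolerance $T^{-K}\le\eta\le T^{-1}$. The third property bounds the unfairness of the policies that are actually drawn.

### 5.4 Zero tolerance for linear demand

**Theorem 3.** Let Assumptions 1–3 hold with $f$ affine. For every $1\le k\le T$ there is a uniformly $(k,0)$-fair algorithm with regret at most $C\sqrt{kT}$.

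By Theorem 1, this is optimal up to a constant factor for $k\le T^{1/3}$. The algorithm adds uniform noise to several unbiased estimates of a customer's utility and prices at their median. On the interval $I$, the distribution function of each noisy estimate is affine in the estimate. Its expectation therefore involves only the true utility.

## 6. Conclusions

With several features, utility fairness cannot be enforced policy by policy at sublinear regret. It can be enforced on the law of any $k$ consecutive transactions, and we have determined the cost for every $k$. The rate $T^{2/3}$ is the middle regime of a curve that runs from $\sqrt T$ to $T$.

Our results are statistical and treat the dimension as fixed. We have not optimized constants, logarithmic factors or computation. Three questions remain open: whether zero tolerance is possible for nonlinear links, what audits of scattered transactions cost at larger tolerances, and what happens when the link is unknown.

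# Appendix: proofs

## EC.1. Proofs of the lemmas in Sec. 4

### EC.1.1 Proof of Lemma 1

Write $p^*=p^*_\alpha$, which is continuous. Suppose $\tilde g\in\mathcal F$ lies pointwise between $g$ and $p^*$. By concavity $\tilde g$ is also a maximizer, and it is at least as close to $p^*$. Hence $\tilde g=g$. Applying this to the truncation of $g$ to the range of $p^*$ proves the first claim.

Next suppose $g>p^*$ on an interval $[a,b]$. Fix $v_0\in[a,b]$ and replace $g(v)$ by $\min\{g(v),g(v_0)\}$ for all $v\le v_0$. Since $g(v_0)>p^*(v_0)\ge p^*(v)$, the new function lies between $g$ and $p^*$, so it equals $g$. Thus $g$ is nondecreasing on $[a,b]$.

On a subinterval $[a',b']$, replace $g$ by
$$\max\{g(a')-\delta(v-a'),\;g(b')-\delta(b'-v)\}.$$
This function agrees with $g$ at the endpoints and is at most $g$. It exceeds $p^*$ if the subinterval is short, and then it equals $g$. It is nondecreasing only if $g(b')-g(a')=\delta(b'-a')$. So $g$ has slope $\delta$ throughout $[a,b]$. The case $g<p^*$ is symmetric.

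Consequently, if $g(v')-g(v)\ne\delta(v'-v)$, then $g=p^*$ at some point between $v$ and $v'$. The $C$-Lipschitz function $w\mapsto\partial_pr_\alpha(w,g(w))$ vanishes at that point. ∎

### EC.1.2 Proof of Lemma 2

For a fresh context $x$, put $u=x^\top\theta_0$ and $\hat u=x^\top\hat\theta$, so that $|u-\hat u|\le\epsilon$. Define
$$F(g)=\mathbb E_x\,r_{\alpha_0}(u,g(u)),\qquad\hat F(g)=\mathbb E_x\,r_{\hat\alpha}(\hat u,g(\hat u)).$$
Let $g^*$ be the canonical maximizer of $F$, and put $h=g^*-\hat g$.

*Sampling error.* For each $g\in\mathcal F$, the map $v\mapsto r_{\hat\alpha}(v,g(v))$ is $C$-Lipschitz. Integration by parts bounds the gap between $\hat F(g)$ and its empirical version by $C$ times the $L^1(I)$ distance between the two distribution functions. That distance does not depend on $g$ and has mean at most $|I|N^{-1/2}$. Hence $\hat F(g^*)-\hat F(\hat g)\le\gamma$ for a random $\gamma\ge0$ with $\mathbb E\gamma\le CN^{-1/2}$.

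*Parameter error.* Let
$$a_\alpha(v)=\int_0^1\partial_pr_\alpha\big(v,\hat g(v)+th(v)\big)\,dt,$$
which is $C$-Lipschitz in $(v,\alpha)$. The gap $G=F(g^*)-F(\hat g)$ satisfies
$$G\le\gamma+\mathbb E_x\big[a_{\alpha_0}(u)\,(h(u)-h(\hat u))\big]+\mathbb E_x\big[(a_{\alpha_0}(u)-a_{\hat\alpha}(\hat u))\,h(\hat u)\big].$$
Since $|h(u)-h(\hat u)|\le2\delta\epsilon$, the last integrand is at most $C\epsilon(\epsilon+|h(u)|)$.

The first integrand vanishes unless some $g\in\{g^*,\hat g\}$ has $g(u)-g(\hat u)\neq\delta(u-\hat u)$. In that case Lemma 1 and $|\hat\alpha-\alpha_0|\le\epsilon$ give $|\partial_pr_{\alpha_0}(u,g(u))|\le C\epsilon$. Hence $|a_{\alpha_0}(u)|\le C(\epsilon+|h(u)|)$, and the first integrand obeys the same bound as the last. Therefore
$$G\le\gamma+C\epsilon^2+C\epsilon\,\big(\mathbb E_xh(u)^2\big)^{1/2}.$$
Strong concavity and the optimality of $g^*$ in the convex set $\mathcal F$ give $G\ge\frac{\sigma_r}2\mathbb E_xh(u)^2$. Combining the two inequalities yields $G\le2\gamma+C\epsilon^2$.

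*Noise.* Put $a=\partial_pr_{\alpha_0}(u,\hat g(u))$ and $b=\hat g(u+\xi)-\hat g(u)-\delta\xi$. Taylor's theorem gives
$$r_{\alpha_0}\big(u,\hat g(u+\xi)+\zeta\big)\ge r_{\alpha_0}(u,\hat g(u))+a(\delta\xi+\zeta)+ab-C(\xi^2+\zeta^2).$$
The second term on the right has mean zero, and $|b|\le2\delta|\xi|$.

If $b\ne0$ and $u+\xi\in I$, Lemma 1 gives $|a|\le C(|\xi|+\epsilon)$. If $u+\xi\notin I$, then $|\xi|\ge c$ by Assumption 1, and the same bound holds because $a$ is bounded. Thus $|ab|\le C(\xi^2+\epsilon^2)$. Taking expectations completes the proof. ∎

## EC.2. Proof of Theorem 1

### EC.2.1 The instances and their optimal policies

Replacing $(\theta,\alpha,f)$ by $(\theta/\delta,\alpha/\delta,f(\delta\,\cdot))$ turns an instance with fairness parameter $1$ into an equivalent one with parameter $\delta$. So let $\delta=1$.

Take $f(v)=v-\frac14$, prices in $[\frac14,\frac34]$ and Bernoulli demand. Let $x=\frac12\mathbf e_1+\chi$, where $\chi$ is uniform on the centered ball of radius $\frac1{32}$. Let
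$$\Theta=\{\theta:\|\theta-\mathbf e_1\|\le\tfrac1{200}\},\qquad A=\{\alpha:|\alpha-\tfrac14|\le\tfrac1{200}\},\qquad I=[\tfrac7{16},\tfrac9{16}].$$
All mean demands lie in $[\frac1{64},\frac12]$, and $p^*_\alpha(u)=(u-\frac14)/(2\alpha)\in[0.36,0.64]$ on $I$. Assumptions 1–3 hold. The offset in $f$ lets the constraint bind strictly while the optimal price is collinear with $x$.

For a parameter $\beta$, let $u=x^\top\theta$ and define
$$\pi^*_\beta(x)=\frac{\theta_1/2-1/4}{2\alpha}+\chi^\top\theta.$$
This policy is feasible and fair. Let $\pi$ be any fair policy and put $e=\pi-\pi^*_\beta$. Expanding the quadratic revenue shows that $\pi$ earns less than $\pi^*_\beta$ by
$$\mathrm{gap}(\pi)=\alpha\,\mathbb E e^2-(1-2\alpha)\,\mathbb E[(\chi^\top\theta)e].$$
Fairness makes $e$ a nonincreasing function of the centered variable $\chi^\top\theta$. Hence $\mathbb E[(\chi^\top\theta)e]\le0$, and $\pi^*_\beta$ is optimal. Spherical symmetry gives $\mathbb E[\chi\mid u]=(\chi^\top\theta)\theta/\|\theta\|^2$. Therefore, for each coordinate $i$,
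$$\mathbb Ee^2\le C\,\mathrm{gap}(\pi),\qquad|\mathbb E[\chi_ie]|\le C|\theta_i|\,\mathrm{gap}(\pi).\tag{4}$$

### EC.2.2 What a window reveals

Fix a $(k,\eta)$-fair algorithm. Put
$$\mathrm{reg}_t=R^*-\mathbb E_\beta[p_ty_t],\qquad e_t=p_t-\pi^*_\beta(x_t),\qquad L=1+2\eta T+\sup_\beta\mathrm{Reg}.$$
Every period lies in a window. Comparing with the reference seller of that window and using (4) gives
$$\mathrm{reg}_t+\eta\ge0,\qquad\mathbb E_\beta e_t^2\le C(\mathrm{reg}_t+\eta)+\eta.$$
It follows that
$$L\ge1+\eta T,\qquad\sum_t\mathbb E_\beta e_t^2\le CL.\tag{5}$$
For part (a) it suffices to show $L\ge c\,\Gamma(k,T)$. By (5) we may assume $\eta\le1/32$.

For a window $W$, define
$$M_{\beta,i}=\frac1k\sum_{t\in W}\chi_{t,i}\big(p_t-\pi^*_\beta(x_t)\big).$$
Let $b_W$ be the reference seller's average expected gap on $W$. Then $b_W\le k^{-1}\sum_{t\in W}(\mathrm{reg}_t+\eta)$. Under the reference law, split $M_{\beta,i}$ into its predictable and martingale parts. By (4),
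$$\mathbb E|M_{\beta,i}|\le C\big(|\theta_i|b_W+\sqrt{b_W/k}\big).$$

Now choose $W$ independently and uniformly among $\lfloor T/k\rfloor$ disjoint windows. These cover at least half the horizon, so $\mathbb E b_W\le2L/T$. Apply the inequalities of Markov and Jensen, and then return to the algorithm's law. For every $a>0$,
$$\mathbb P_\beta(|M_{\beta,i}|\ge a)\le\eta+\frac Ca\Big(|\theta_i|\frac LT+\sqrt{\frac L{kT}}\Big).\tag{6}$$

### EC.2.3 Two pairs of hypotheses

Let $\beta^0=(\mathbf e_1,\frac14)$. Its optimal price is the first coordinate of $x$. We compare it with two alternatives $\beta^1$, where $c_0>0$ is a small constant. Since mean demands are bounded away from $0$ and $1$, the KL divergence between the laws of the full histories is at most $C$ times the expected sum of squared differences in mean demand.

- *Rotation.* Take $\beta^1=(\mathbf e_1+\epsilon\mathbf e_2,\frac14)$, with $\epsilon=c_0/\sqrt T$ and $i=2$. Then $\mathrm{KL}(\mathbb P_{\beta^0}\|\mathbb P_{\beta^1})\le CT\epsilon^2$, and $\pi^*_{\beta^1}-\pi^*_{\beta^0}=\epsilon\chi_2$.
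- *Rescaling.* Take $\beta^1=((1+\epsilon)\mathbf e_1,\frac14+\epsilon)$, with $\epsilon=c_0/\sqrt L$ and $i=1$. The mean demands differ by $\epsilon(\pi^*_{\beta^0}(x)-p)$, so $\mathrm{KL}(\mathbb P_{\beta^0}\|\mathbb P_{\beta^1})\le CL\epsilon^2$ by (5). Also $\pi^*_{\beta^1}-\pi^*_{\beta^0}=\epsilon\chi_1-\epsilon/(1+4\epsilon)$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/8$ in both cases.

Let a bar denote an average over $W$. In the two cases, $M_{\beta^0,i}-M_{\beta^1,i}$ equals, respectively,
$$\epsilon\,\overline{\chi_2^2}\qquad\text{and}\qquad\epsilon\Big(\overline{\chi_1^2}-\frac{\overline{\chi_1}}{1+4\epsilon}\Big).$$
Choose $c_1>0$ with $\mathbb P(\chi_i^2<2c_1)\le\frac14$. Markov's inequality, applied to the fraction of such periods, gives $\mathbb P(\overline{\chi_i^2}\ge c_1)\ge\frac12$ for every $k$. By symmetry under changing all signs, $\mathbb P(\overline{\chi_i^2}\ge c_1,\ \overline{\chi_i}\le0)\ge\frac14$.

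So in both cases the two statistics differ by at least $c_1\epsilon$ with probability at least $\frac14$. Hence
$$\tfrac14\le\mathbb P_{\beta^0}\big(|M_{\beta^0,i}|\ge c_1\epsilon/2\big)+\mathbb P_{\beta^1}\big(|M_{\beta^1,i}|\ge c_1\epsilon/2\big)+\tfrac18.\tag{7}$$

### EC.2.4 Completing the proof

Combine (6) and (7), using $2\eta\le1/16$.

For the rotation, $|\theta_2|\le\epsilon$ under both hypotheses, so
$$\epsilon\le C\big(\epsilon L/T+\sqrt{L/(kT)}\big).$$
Either $L\ge cT$ or $L\ge ckT\epsilon^2$. In both cases $L\ge ck$.

For the rescaling,
$$L^{-1/2}\le C\big(L/T+\sqrt{L/(kT)}\big).$$
Either $L\ge cT^{2/3}$ or $L\ge c\sqrt{kT}$. The two bounds together prove part (a).

For part (b), every period lies in a pair, so (5) still holds. Take $W=\{1,\dots,T\}$ in the definition of $M_{\beta,2}$. Write
$$\chi_2=\psi+\theta_2\,\chi^\top\theta/\|\theta\|^2,\qquad\text{where }\mathbb E[\psi\mid u]=0.$$
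For a reference seller, $e_t$ is a function of $u_t$ given the past and the current policy. Thus $\mathbb E[\psi_se_s\psi_te_t]=0$ for $s<t$. Under the algorithm this expectation is at most $C\eta$. Expanding the square of $T^{-1}\sum_t\psi_te_t$ and using (5) gives
$$\mathbb E_\beta|M_{\beta,2}|\le C\big(\sqrt L/T+\sqrt\eta+|\theta_2|\sqrt{L/T}\big).$$
For the rotation, (7) and Markov's inequality now give $T^{-1/2}\le C(\sqrt L/T+\sqrt\eta)$. If $\eta T$ is at most a small constant, then $L\ge cT$. ∎

## EC.3. Proof of Proposition 1

We say that a bound holds *with overwhelming probability* if, for each fixed $K'$, it fails with probability at most $T^{-K'}$ for large $T$. Constants in the bound may depend on $K'$.

### EC.3.1 From coins to a Gaussian

**Lemma 3.** There is a procedure that takes $m$ i.i.d. signs with unknown mean $\mu\in[-1,1]$ and returns a variable whose law is within total variation distance $Ce^{-cm}$ of $\mathcal N(\mu,1)$.

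*Proof.* First allow unlimited signs. In each trial, draw $Z$ with density proportional to $e^{-z^2/2+|z|}$, and then draw $J\sim\mathrm{Poisson}(2|Z|)$. Accept $Z$ if $J$ fresh signs all equal $\mathrm{sgn}(Z)$. Given $Z=z$, the acceptance probability is
$$\mathbb E\Big[\Big(\frac{1+\mu\,\mathrm{sgn}(z)}2\Big)^J\Big]=e^{-|z|+\mu z}.$$
The first accepted value therefore has law $\mathcal N(\mu,1)$. Each trial succeeds with probability at least $1/(2\sqrt e)>0.3$.

Moreover, $B=\mathbb Ee^J=\mathbb Ee^{2(e-1)|Z|}$ is finite. For every integer $n$, the probability of needing more than $m$ signs is at most $0.7^n+B^ne^{-m}$. Take $n$ to be a small multiple of $m$, and return $0$ if the signs run out. ∎

### EC.3.2 Estimation within a block

Consider a block of size $n$ with deterministic design and invertible Gram matrix $\Lambda$. Put $\nu=n^{-1}\sum_tz_t(y_t-f(z_t^\top\beta_0))$. Each coordinate of $\Lambda^{-1/2}z_t$ has squares summing to $n$ over the block. Independence and Hoeffding's inequality give
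$$\mathbb E\|\nu\|^2_{\Lambda^{-1}}\le\frac{d+1}n,\qquad\|\nu\|_{\Lambda^{-1}}\le C\sqrt{\ell/n}\ \text{ with overwhelming probability}.\tag{8}$$

By (3), the vector $n^{-1}\sum_tz_t(f(z_t^\top\hat\beta)-f(z_t^\top\beta_0))$ has $\Lambda^{-1}$-norm at most $2\|\nu\|_{\Lambda^{-1}}$. Since $f'\ge c$, its inner product with $\hat\beta-\beta_0$ is at least $c\|\hat\beta-\beta_0\|_\Lambda^2$. Hence
$$\|\hat\beta-\beta_0\|_\Lambda\le C\|\nu\|_{\Lambda^{-1}}.\tag{9}$$
Finally, for any scalars $a_t$, the Cauchy–Schwarz inequality gives
$$\Big\|\frac1n\sum_ta_tz_t\Big\|_{\Lambda^{-1}}\le\max_t|a_t|.\tag{10}$$

### EC.3.3 The procedure SYNTH

Set
$$\kappa=N^{-1/6}\le T^{-1/12},\qquad\rho=\ell\kappa^3,\qquad\tau=\ell^3\kappa^3,\qquad q=12(K+3).$$
Choose $m=\Theta(\ell)$ so that the error in Lemma 3 is at most $T^{-K-1}$. Use $M=1+dqm$ blocks. Their size $n$ satisfies $\sqrt{\ell/n}\le C\rho$. If any block has a singular Gram matrix, SYNTH returns $0$. Condition (2) excludes this case.

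**Step 1: a center.** Let $b$ be the estimate (3) from the first block, and put $\Delta=\beta_0-b$. By (2), (8) and (9), with probability at least $1-T^{-K-1}$,
$$\|\Delta\|\le C\rho/\kappa,\qquad\|\nabla\phi(\beta_0)\Delta\|\le C\rho.$$
Condition on such a $b$. Note that $(\rho/\kappa)^2=\rho\,\ell\kappa=o(\rho)$. The map $\phi$ has bounded derivatives of each order near $\Theta\times A$, so
$$\|\phi(\beta_0)-\phi(b)\|\le C\rho\le\tau.$$

**Step 2: linear statistics.** For any other block, with Gram matrix $\Lambda$, define
$$H=\frac1n\sum_tf'(z_t^\top b)z_tz_t^\top,\qquad S=H^{-1}\frac1n\sum_tz_t\big(y_t-f(z_t^\top b)\big).$$
Then $\mathbb ES=\Psi(\Delta)$ for the known map
$$\Psi(w)=H^{-1}\frac1n\sum_tz_t\big(f(z_t^\top(b+w))-f(z_t^\top b)\big).$$
We have $\Psi(0)=0$ and $\nabla\Psi(0)=\mathrm{Id}$. Since $H\succeq c\Lambda$, we also have $\|H^{-1}v\|_\Lambda\le C\|v\|_{\Lambda^{-1}}$ for all $v$.

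By (10), $\|\Psi(\Delta)-\Delta\|_\Lambda\le C\|\Delta\|^2\le\rho$. By (10) and (2), the derivatives of $\Psi$ of orders $2,\dots,q+1$ have Euclidean norm at most $C/\kappa$ on the unit ball.

By (8), $\|S-\Delta\|_\Lambda\le C\rho$ with overwhelming probability. On that event, (2) and Step 1 give
$$\|S\|\le C\rho/\kappa,\qquad\|\nabla\phi(b)S\|\le\|\nabla\phi(\beta_0)S\|+C\|\Delta\|\|S\|\le C\rho.\tag{11}$$

**Step 3: removing the bias.** Take $q$ unused blocks, with statistics $S_1,\dots,S_q$ and maps $\Psi_1,\dots,\Psi_q$. Define
$$\psi_i(w)=\frac{\Psi_i(\kappa w)}\kappa,\qquad E_1(w)=\frac{\phi(b+\kappa w)-\phi(b)}\kappa.$$
On the unit ball, these maps have derivatives bounded by $C$ up to order $q+1$. Also $\psi_i(w)=w+O(\|w\|^2)$.

For $i=1,\dots,q$, define recursively an $i$-linear map $B_i$ and a remainder $E_{i+1}$:
$$B_i=\frac{\nabla^iE_i(0)}{i!},\qquad E_{i+1}(w)=E_i(w)-B_i[\psi_1(w),\dots,\psi_i(w)].$$
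We have $B_i[\psi_1(w),\dots,\psi_i(w)]=B_i[w,\dots,w]+O(\|w\|^{i+1})$. By induction, each $E_i$ has derivatives bounded by $C$ up to order $q+1$, each $B_i$ has norm at most $C$, and
$$\|E_{i+1}(w)\|\le C\|w\|^{i+1}.$$
The maps $B_i$ depend only on $b$ and the design, and $B_1=\nabla\phi(b)$.

Compute
$$V=\kappa\sum_{i=1}^qB_i[S_1/\kappa,\dots,S_i/\kappa].$$
The $S_i$ are independent and $\mathbb E[S_i/\kappa]=\psi_i(\Delta/\kappa)$. Hence
$$\|\mathbb EV-(\phi(\beta_0)-\phi(b))\|=\kappa\|E_{q+1}(\Delta/\kappa)\|\le C(\ell\kappa)^{q+1}\le T^{-K-3}.$$
By (11), with overwhelming probability,
$$\|V\|\le C\rho+C\kappa(\ell\kappa)^2\le\tau.$$
By (10) and (2), we always have $\|S_i\|\le C/\kappa$, and so $\|V\|\le CT^q$. Truncating a coordinate of $V$ to $[-\tau,\tau]$ therefore changes its mean by at most $T^{-K-3}$.

**Step 4: the output.** Fix a coordinate $a$, and let $\mu_a=(\phi_a(\beta_0)-\phi_a(b))/\tau\in[-1,1]$. Run Step 3 on $m$ disjoint groups of unused blocks. From each group, draw a sign whose conditional mean is the truncation of $V_a/\tau$ to $[-1,1]$.

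These signs are independent. Since $\tau\ge T^{-1/2}$, their means are within $T^{-K-2}$ of $\mu_a$. Their joint law is thus within $mT^{-K-2}$ of the law of i.i.d. signs with mean $\mu_a$. Apply Lemma 3 to obtain $Z_a$, and return $\phi_a(b)+\tau Z_a$ as coordinate $a$.

Different coordinates use different blocks. The target law $\mathcal N(\phi(\beta_0),\tau^2\mathrm{Id})$ does not depend on $b$, and $\tau^2=\ell^6/N$. The total error is at most
$$T^{-K-1}+d\big(mT^{-K-2}+T^{-K-1}\big)\le T^{-K}.\qquad∎$$

## EC.4. Proof of Theorem 2

If $4T_0\ge T$, every policy is constant and the regret is at most $4T_0$, so all claims hold. Assume $4T_0<T$.

Define the *oracle run* by replacing each output of SYNTH with an independent draw from its target Gaussian law. In that run, $\tilde\phi$ has covariance $(\sigma_j^2/k)\mathrm{Id}$, so
$$\mathrm{Cov}(\vartheta_{j,i},\vartheta_{j,i'})=\sigma_j^2\Big(\frac1k+\mathbf 1\{i=i'\}-\frac1k\Big)\mathrm{Id}.$$
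Each set of clones therefore consists of i.i.d. $\mathcal N(\phi(\beta_0),\sigma_j^2\mathrm{Id})$ vectors. With overwhelming probability,
$$\|\vartheta_{j,i}-\phi(\beta_0)\|\le\ell\sigma_j\qquad\text{for all }j,i.\tag{12}$$
Put $\lambda=1$ in the short mode and $\lambda=s/\|\theta_0\|$ in the long mode. Then $s\,\phi(\beta_0)=\lambda\theta_0$.

### EC.4.1 The design condition in the oracle run

Write $w=(v,a)$ and $\mathcal Q=\mathbb E(z_t^\top w)^2=\mathbb E(x_t^\top v-ap_t)^2$. Assumption 3 and $|p_t|\le1$ give
$$\sqrt{\sigma_x}\,\|v\|\le\sqrt{\mathcal Q}+|a|.\tag{13}$$

In the first $4T_0$ periods the price is independent of the context, so $\mathcal Q\ge a^2\mathrm{Var}(p_t)$. By (13), $\mathcal Q\ge c\|w\|^2$. Entrywise Hoeffding bounds then show that, with overwhelming probability, the pilot and every block of $D_0$ have Gram matrix at least $c\,\mathrm{Id}$. In particular, (2) holds on $D_0$. By (8) and (9), with overwhelming probability,
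$$\|\hat\beta-\beta_0\|\le C\sqrt{\ell/T_0},\qquad1-C\ell/\sqrt{T_0}\le\lambda\le1.\tag{14}$$

Now consider $D_j$ with $j\ge1$ in the long mode. Condition on the pilot, on $g_j$, and on clones satisfying (12). The vectors $z_t$ for $t\in D_j$ are then independent, and
$$p_t=g_j(\lambda u_t)+e_t+\kappa_j\zeta_t,\qquad\mathbb Ee_t^2\le C\ell^2\sigma_j^2\le C\kappa_j^2,$$
where $\zeta_t$ is independent of $(x_t,e_t)$. Thus
$$\mathcal Q=\mathbb E\big(x_t^\top v-ag_j(\lambda u_t)-ae_t\big)^2+a^2\kappa_j^2.$$
This gives $a^2\kappa_j^2\le\mathcal Q$, and then $\kappa_j^2\|w\|^2\le C\mathcal Q$ by (13).

Let $v_\perp$ be the component of $v$ orthogonal to $\theta_0$. By the second part of Assumption 3,
$$\sigma_x\|v_\perp\|^2\le\mathbb E\big(x_t^\top v-ag_j(\lambda u_t)\big)^2\le2\mathcal Q+2a^2\mathbb Ee_t^2\le C\mathcal Q.$$
Since $\nabla\phi(\beta_0)w=v_\perp/\|\theta_0\|$ and $\kappa_j^2\ge N_j^{-1/3}$, the expected Gram matrix of every block satisfies (2).

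With overwhelming probability, each block's Gram matrix differs from its expectation by at most $C\ell N_j^{-1/2}=o(N_j^{-1/3})$ in norm. So (2) holds on $D_j$ after doubling the constant.

### EC.4.2 Comparing the two runs

Let $Y_0$ consist of all contexts, the exploration prices, all $\omega_t$ and $\zeta_t$, and the pilot demands. Let $Y_j$ be the clones of epoch $j$. The number $s$ and every curve $g_j$ are functions of $Y_0$. The policies and the design of epoch $j$ are functions of $(Y_0,Y_j)$.

None of $Y_0,\dots,Y_j$ uses a demand from $D_j$. Given these variables, the demands in $D_j$ are therefore independent and have the laws prescribed by the model. Whenever (2) holds on $D_j$, Proposition 1 shows that the conditional laws of $Y_{j+1}$ in the two runs are within $T^{-K-2}$. When the clones are kept, these laws coincide.

Couple the runs one epoch at a time. There are $O(\ell)$ epochs, and in the oracle run (2) holds at every call of SYNTH with overwhelming probability. Hence
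$$\text{the laws of }(Y_0,Y_1,\dots)\text{ in the two runs are within total variation distance }T^{-K-1}.\tag{15}$$
The same bound applies to the joint law of all contexts and policies.

### EC.4.3 Fairness

A policy in epoch $j\ge1$ uses only transactions up to period $3N_{j-1}$. The epoch starts after period $4N_{j-1}$, and $N_{j-1}\ge k$. This proves the first condition of Definition 3.

Fix a window $W$ and deterministic contexts $(x_t)_{t\in W}$. Distinct periods of $W$ have distinct residues modulo $k$. In the oracle run they therefore use independent clones, which are also independent of $Y_0$.

Let $\xi_t$ be fresh i.i.d. standard normal variables. Define $\pi_t'=\pi_t$ during the first $4T_0$ periods, and in epoch $j\ge1$ define
$$\pi'_t(x)=g_j\big(\min\{\lambda,1\}\,x^\top\theta_0+s\sigma_j\xi_t\big)+\kappa_j\zeta_t.$$
These policies are $\delta$-UF, and their law does not depend on the chosen contexts. By the computation in (1), given any pilot with $\lambda\le1$, the oracle's prices $(\pi_t(x_t))_{t\in W}$ have exactly the law of $(\pi'_t(x_t))_{t\in W}$. By (14) and (15), the algorithm is uniformly $(k,T^{-K})$-fair.

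For the third claim, suppose that (12) and (14) hold and that $|\omega_t|\le\ell$ for all $t$. By (15), this event has probability at least $1-T^{-K}$ in the real run. On it, $\pi_t$ is uniformly within $C\ell\sigma_j$ of the $\delta$-UF policy $x\mapsto g_j(\lambda x^\top\theta_0)+\kappa_j\zeta_t$.

In the short mode $\sigma_j^2\le\ell^3\sqrt{k/T}$. In the long mode $\sigma_j^2\le8k\ell^6/t$ and $t\ge k$. In both modes $\ell\sigma_j\le C\ell^4(k/t)^{1/4}$.

### EC.4.4 Regret

Expected revenue depends only on the law of contexts and prices. By (15), the regrets of the two runs differ by at most one.

In the oracle run, condition on a pilot satisfying (14). Other pilots contribute at most one to the regret. In epoch $j\ge1$, given $u_t$ and $g_j$, the price has the law of $g_j(\lambda u_t+s\sigma_j\xi_t)+\kappa_j\zeta_t$. Replacing $\lambda$ by $1$ changes revenue by at most $C(1-\lambda)$. By Lemma 2, the regret per period is at most
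$$C\big(\ell/T_0+(1-\lambda)+\sigma_j^2+\kappa_j^2+N_{j-1}^{-1/2}\big).$$

Epoch $j$ has $2N_j$ periods. In the short mode, $\lambda=1$ and $\kappa_j=0$, so the total is at most
$$4T_0+C\big(Tk\ell^6/T_0+\sqrt T\big)\le C\ell^3\sqrt{kT}.$$
In the long mode, the total is at most
$$4T_0+CT\ell/\sqrt{T_0}+C\sum_{j:\,2N_j<T}\big(N_j^{2/3}+k\ell^8\big)\le C\big(\ell T^{2/3}+\ell^9k\big).$$
Each bound is at most $C\ell^9\,\Gamma(k,T)$ in its range of $k$. ∎

## EC.5. Proof of Theorem 3

By EC.4.1, there are constants $n_0,c_0$ such that a block of $n_0$ exploration periods has Gram matrix at least $c_0\mathrm{Id}$ with probability at least $3/4$. Call such a block *good*. Let $m$ be the smallest odd integer that is at least $\sqrt{T/k}$, and set $T_0=2n_0km$.

Use the exploration phase, pilot, epochs and curves $g_j$ of Algorithm 1. Split $D_0$ into $2km$ blocks of size $n_0$. If fewer than $km$ are good, post a constant price thereafter. This event depends only on the design, and by Hoeffding's inequality it has probability at most $e^{-km/4}$.

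Otherwise take the first $km$ good blocks. On each, regress $(y_t-f(0))/f'(0)$ on $z_t$ by least squares and keep the $\theta$-coordinates. This gives vectors $V_{i,l}$ for $0\le i<k$ and $1\le l\le m$.

Condition on all contexts, the exploration prices and the pilot demands. The curves $g_j$ are then fixed. The $V_{i,l}$ are independent, have mean exactly $\theta_0$, and have norm at most a known constant $C_1$.

Let $B=C_1+\max_{v\in I}|v|$. In period $t$ of epoch $j\ge1$, draw independent $U_{t,1},\dots,U_{t,m}$ uniformly from $[-B,B]$, and use
$$\pi_t(x)=g_j\Big(\operatorname*{median}_{1\le l\le m}\big(x^\top V_{t\bmod k,\,l}+U_{t,l}\big)\Big).$$

*Fairness.* Fix $x\in\mathcal X$ and $v\in I$. Since $|v-x^\top V_{i,l}|\le B$,
$$\mathbb P\big(x^\top V_{i,l}+U_{t,l}\le v\big)=\mathbb E\,\frac{v-x^\top V_{i,l}+B}{2B}=\mathbb P\big(x^\top\theta_0+U_{t,l}\le v\big).$$
So $x^\top V_{i,l}+U_{t,l}$ and $x^\top\theta_0+U_{t,l}$ have the same law after truncation to $I$. Truncation commutes with the median and does not change the value of $g_j$.

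Distinct periods of a window use disjoint blocks. For any fixed contexts, the prices in the window therefore have exactly the joint law produced by the $\delta$-UF policies
$$\pi'_t(x)=g_j(x^\top\theta_0+\xi_t),\qquad\xi_t=\operatorname*{median}_{l}U_{t,l},$$
with $\pi_t'=\pi_t$ whenever a constant price is posted. The first condition of Definition 3 holds as in EC.4.3, since $T_0\ge k$. Thus the algorithm is uniformly $(k,0)$-fair.

*Regret.* The median $\xi_t$ is centered and has variance $B^2/(m+2)$. The pilot's Gram matrix is at least $c\,\mathrm{Id}$ except with probability $Ce^{-cT_0}$. Hence (8) and (9) give $\mathbb E\|\hat\beta-\beta_0\|^2\le C/T_0$. By Lemma 2,
$$\mathrm{Reg}\le4T_0+Te^{-km/4}+C\big(T/T_0+T/m+\sqrt T\big)\le C\sqrt{kT}.\qquad∎$$
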